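# A Short Convergence Proof for the Stochastic Bregman Parallel Direction Method of Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Açıkmeşe proved that the stochastic Bregman parallel direction method of multipliers (BPDMM) decreases a Lyapunov function in expectation, and deduced its $O(1/T)$ iteration complexity. We give a simpler, self-contained proof with the same Lyapunov function, residual and step sizes. When the Lyapunov function is written in terms of the *previous* multiplier, it becomes separable over the nodes. The theorem is then the sum of one inequality for the primal step and one identity for the dual step. The proof also shows that the step size bound in the theorem is sharp.

## I. Introduction

Let the nodes of a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ hold private convex costs $f_i$ and share a closed convex set $\mathcal X\subseteq\mathbb R^n$. Their task is to solve

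$$
\underset{x\in\mathcal X^{|\mathcal V|}}{\text{minimize}}\ \sum_{i\in\mathcal V}f_i(x_i)\qquad\text{subject to}\quad x_i=x_j,\ \ \forall\{i,j\}\in\mathcal E. \tag{1}
$$

Multiplier methods for (1), such as [1], alternate between local minimization and a dual update. Building on Bregman ADMM [2], Yu, Açıkmeşe and Mesbahi [3] introduced BPDMM, in which each node penalizes a Bregman divergence from a mirror average of its neighbors. Yu and Açıkmeşe [4] combined BPDMM with the random block updates of [5] and proved that the resulting method converges.

Their proof is the only one we know for this method. Related analyses of randomized primal-dual methods [6], [7], [8] use quadratic proximal terms and do not cover mirror averaging. One difficulty in [4] is that the Lyapunov function, as written there, contains the newest multiplier and a squared consensus error. Both depend on the random node set and couple the nodes. After two auxiliary lemmas, the proof takes thirteen displayed steps to reassemble this function from sums over the selected nodes.

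In this paper, we observe that the two coupling terms cancel. The Lyapunov function equals $W(x^t,\mu^{t-1})$ for a function $W$ that is separable in its first argument and quadratic in its second. We can therefore move one argument at a time. The dual move is the expansion of a quadratic. The expected effect of the primal move is a fixed fraction of the effect of a deterministic update of all nodes. No estimate over a random subset is needed, and nothing has to be reassembled.

The statements in Section IV are those of [4]; our contribution is this route to them. Its other ingredients are known, and we prove each of them here:

- the Bregman proximal inequality of Chen and Teboulle [9];
- the mirror averaging estimate of [3, Lemmas 2 and 3];
- comparison with a full update, a standard device in coordinate descent [10], [7].

Lyapunov functions that include a Lagrangian gap also appear in [8]; see also [6, Lemma 3.1].

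Section II fixes notation and Section III recalls the algorithm. Section IV states the results, Section V tests their hypotheses on two examples, and Section VI concludes.

## II. Preliminaries and Background

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $l_p$ norm, and $\partial$ for the convex subdifferential. The function $\delta_{\mathcal X}$ is $0$ on $\mathcal X$ and $+\infty$ elsewhere. A vector $x\in\mathbb R^{|\mathcal V|n}$ has blocks $x_i\in\mathbb R^n$. Sums run over $\mathcal V$ unless indicated otherwise.

### B. Mirror maps and Bregman divergence

Let $\phi$ be a mirror map [11] on an open convex set $\mathcal D$ whose closure contains $\mathcal X$. In particular, $\phi$ is convex and differentiable on $\mathcal D$. We extend it to the boundary by lower semicontinuity. For $u\in\mathcal X$ and $v\in\mathcal D$, let

$$
B_\phi(u,v)=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle\ge0 .
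$$

For block vectors, let $B_\Phi(x,y)=\sum_iB_\phi(x_i,y_i)$.

**Lemma 1** (cf. [9]). *Let $F=h+c\phi$, where $c>0$ and $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is convex. If $v\in\mathcal X\cap\mathcal D$ minimizes $F$ over $\mathcal X$, then for every $u\in\mathcal X$ with $F(u)<\infty$,*

$$
F(v)+cB_\phi(u,v)\le F(u). \tag{2}
$$

*Proof.* Let $v_s=v+s(u-v)$ with $0<s<1$. By minimality of $v$ and convexity of $h$,

$$
0\le\frac{F(v_s)-F(v)}s\le h(u)-h(v)+c\,\frac{\phi(v_s)-\phi(v)}s .
$$

As $s\downarrow0$, the right side tends to $F(u)-F(v)-cB_\phi(u,v)$. ∎

### C. Graphs and distributed optimization

Let $P$ be a symmetric, stochastic, irreducible matrix whose nonzero off-diagonal entries lie on edges of $\mathcal G$, and let $Q=I-P$. We also write $P$ and $Q$ for $P\otimes I_n$ and $Q\otimes I_n$. By irreducibility, $Qx=0$ exactly when all blocks of $x$ agree. Problem (1) therefore has the Lagrangian

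$$
L(x,\mu)=\sum_i(f_i+\delta_{\mathcal X})(x_i)+\langle\mu,Qx\rangle
=\sum_i\Big[(f_i+\delta_{\mathcal X})(x_i)+\langle(Q\mu)_i,x_i\rangle\Big]. \tag{3}
$$

## III. Stochastic Bregman Parallel Direction Method of Multipliers

**Algorithm 1** (stochastic BPDMM [4]). Choose $\rho,\tau>0$, $x^0\in(\mathcal X\cap\mathcal D)^{|\mathcal V|}$ and $\mu^0\in\mathbb R^{|\mathcal V|n}$. For $t=0,1,\dots$, define

$$
y_i^t=\operatorname*{argmin}_{u\in\mathcal X}\ \sum_jP_{ij}B_\phi(u,x_j^t), \tag{4a}
$$

$$
z_i^t=\operatorname*{argmin}_{u\in\mathcal X}\ f_i(u)+\langle(Q\mu^t)_i,u\rangle+\rho B_\phi(u,y_i^t). \tag{4b}
$$

Then draw a random set $\mathcal S_{t+1}\subseteq\mathcal V$ and put

$$
x_i^{t+1}=\begin{cases}z_i^t,&i\in\mathcal S_{t+1},\\ x_i^t,&i\notin\mathcal S_{t+1},\end{cases}
\qquad\quad \mu^{t+1}=\mu^t+\tau Qx^{t+1}. \tag{5}
$$

Only the selected nodes need to compute (4), but we define it at every node for the analysis. Thus $z^t$ is the update that deterministic BPDMM would make. As in [4], the minimizers in (4) are understood to exist in $\mathcal X\cap\mathcal D$, which is needed for the iteration to be defined.

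The history $\mathcal S_{1:t}=(\mathcal S_1,\dots,\mathcal S_t)$ determines $x^t,\mu^t,y^t$ and $z^t$. We write $\mathbb E_t$ for expectation conditioned on it.

## IV. Convergence

This section states the results and explains the argument. Complete proofs of Lemma 2 and Theorem 1 are in the Appendix.

**Assumption 1.**

(a) Each $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex.

(b) The set $\mathcal X$ is closed and convex, and some pair $(x^\star,\mu^\star)$ with $x^\star\in\mathcal X^{|\mathcal V|}$ satisfies

$$
Qx^\star=0,\qquad -(Q\mu^\star)_i\in\partial(f_i+\delta_{\mathcal X})(x_i^\star),\quad\forall i\in\mathcal V. \tag{6}
$$

(c) For some $\alpha>0$ and $p\ge1$, we have $B_\phi(u,v)\ge\frac\alpha2\|u-v\|_p^2$ on $\mathcal X\cap\mathcal D$. With $\sigma=\min\{1,n^{2/p-1}\}$, comparison of norms then gives

$$
B_\phi(u,v)\ge\frac{\alpha\sigma}2\|u-v\|^2. \tag{7}
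$$

(d) The matrix $P$ of Section II-C is positive semidefinite.

(e) For some $\omega\in(0,1]$, we have $\Pr(i\in\mathcal S_{t+1}\mid\mathcal S_{1:t})=\omega$ for all $i$ and $t$.

Item (e) holds when $\omega|\mathcal V|$ nodes are drawn uniformly, and it is the property of the sampling used in [4]. It also allows sets of varying size.

Let $L^\star=L(x^\star,\mu^\star)$. By (3) and (6),

$$
L(x^\star,\mu)=L^\star\le L(x,\mu^\star)\qquad\text{for all }x,\mu. \tag{8}
$$

Set $\mu^{-1}=\mu^0-\tau Qx^0$. The residual and Lyapunov function of [4] are

$$
R(t+1)=\omega\big(L(x^t,\mu^\star)-L^\star\big)+\rho\sum_{i\in\mathcal S_{t+1}}B_\phi(x_i^{t+1},y_i^t)+\frac{\gamma\rho}2\|Qx^t\|^2, \tag{9}
$$

$$
V(t)=L(x^t,\mu^t)-L^\star-\tau\|Qx^t\|^2+\frac\omega{2\tau}\|\mu^{t-1}-\mu^\star\|^2+\rho B_\Phi(x^\star,x^t), \tag{10}
$$

and the parameter condition is

$$
\tau\le\frac{\rho(\omega\alpha\sigma-\gamma)}{2-\omega},\qquad 0<\gamma<\omega\alpha\sigma. \tag{11}
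$$

We take $V(0)$ to be finite, as is implicit in [4]. Then every $V(t)$ and $R(t+1)$ is finite, and all expectations below are finite sums.

The proof rests on the function

$$
W(x,\mu)=L(x,\mu)-L^\star+\rho B_\Phi(x^\star,x)+\frac\omega{2\tau}\|\mu-\mu^\star\|^2. \tag{12}
$$

Since $\mu^{t-1}=\mu^t-\tau Qx^t$, we have $L(x^t,\mu^t)-\tau\|Qx^t\|^2=L(x^t,\mu^{t-1})$. Hence

$$
\boxed{\,V(t)=W(x^t,\mu^{t-1})\,}\qquad\text{for all }t\ge0. \tag{13}
$$

Minimizing the quadratic $W(x^t,\cdot)$ leads to the lower bound of [4, Lemma 2].

**Lemma 2.** *Under Assumption 1 and (11),*

$$
V(t)\ge\rho\,\frac{(1-\omega)\omega\alpha\sigma+\gamma}{(2-\omega)\omega\alpha\sigma}\,B_\Phi(x^\star,x^t)\ge0 .
$$

The main result is [4, Theorem 1].

**Theorem 1** (Global convergence). *Under Assumption 1 and (11), the iterates of Algorithm 1 satisfy, for every $t\ge0$,*

$$
\mathbb E_t\big[V(t+1)+R(t+1)\big]\le V(t). \tag{14}
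$$

*Consequently,*

$$
\mathbb E[V(t)]-\mathbb E[V(t+1)]\ge\mathbb E[R(t+1)].
$$

The proof follows the path

$$
V(t)=W(x^t,\mu^{t-1})\ \xrightarrow{\ \text{dual}\ }\ W(x^t,\mu^t)\ \xrightarrow{\ \text{primal}\ }\ W(x^{t+1},\mu^t)=V(t+1).
$$

Up to multiples of $\|Qx^t\|^2$, the dual step adds $\omega\big(L(x^t,\mu^t)-L(x^t,\mu^\star)\big)$, and the primal step removes at least $\omega\big(L(x^t,\mu^t)-L^\star\big)$ in expectation. The difference is the gap in (9). Condition (11) handles the multiples of $\|Qx^t\|^2$.

Telescoping Theorem 1 and using Lemma 2 gives

$$
\sum_{t=1}^T\mathbb E[R(t)]\le V(0). \tag{15}
$$

All three terms of (9) are nonnegative, so $\mathbb E[R(t)]\to0$. We also recover [4, Corollary 1].

**Corollary 1** (Iteration complexity). *Under Assumption 1 and (11), the average $\bar x^T=\frac1T\sum_{t=0}^{T-1}x^t$ satisfies*

$$
\mathbb E\big[L(\bar x^T,\mu^\star)-L^\star\big]\le\frac{V(0)}{\omega T},\qquad
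\mathbb E\Big[\tfrac12\|Q\bar x^T\|^2\Big]\le\frac{V(0)}{\gamma\rho T}.
$$

*Proof.* In (15), keep only the first or only the last term of (9). Both are convex in $x^t$, so Jensen's inequality applies. ∎

## V. Examples

In both examples, $\mathcal X=\mathcal D=\mathbb R$ and $\phi(u)=u^2/2$, so $\alpha=\sigma=1$. The graph is complete with at least two nodes, $P_{ij}=1/|\mathcal V|$, and $x^\star=\mu^\star=0$.

*The step size bound is sharp.* Let $f_i=0$. Then $y^t=Px^t$ and $z^t=y^t-Q\mu^t/\rho$. Since $P$ and $Q$ are complementary orthogonal projections, substitution shows that both inequalities of Lemma 3 in the Appendix are equalities. So (20) is an equality too:

$$
\mathbb E_t\big[V(t+1)+R(t+1)\big]-V(t)=\frac{(2-\omega)\tau-\rho(\omega-\gamma)}2\,\|Qx^t\|^2 .
$$

If $\tau$ exceeds the bound in (11) and $Qx^0\ne0$, the conclusion of Theorem 1 fails at $t=0$. This concerns the descent inequality only and does not imply that the algorithm diverges.

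*The size of the sample is not enough.* The assumption displayed in [4] specifies only $|\mathcal S_{t+1}|/|\mathcal V|=\omega$ and leaves uniformity implicit. Take two nodes, $f_i(u)=u^2/2$, $x_2^0=1$, $\omega=1/2$ and $\mathcal S_t=\{1\}$ for all $t$. Node 2 never moves, so $R(t)\ge1/4$ and (15) fails for large $T$. The proof of Lemma 2 does not use the sampling rule, so it is the descent inequality that fails. This is why we state Assumption 1(e) in terms of probabilities.

## VI. Conclusions

Pairing each primal iterate with the preceding multiplier makes the Lyapunov function of stochastic BPDMM separable over the nodes. The convergence theorem of [4] then follows from a deterministic primal estimate and the expansion of a quadratic, with no loss in any constant. Randomness enters through a single use of linearity of expectation. It would be interesting to see whether the same argument extends to nodes with unequal selection probabilities.

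## Appendix

Fix $t$ and the history $\mathcal S_{1:t}$, and write $x,y,z,\mu$ for $x^t,y^t,z^t,\mu^t$. We first apply Lemma 1 to the two minimizations in (4).

**Lemma 3.** *Under Assumption 1(a)–(d),*

$$
L(z,\mu)+\rho B_\Phi(z,y)+\rho B_\Phi(x^\star,z)\le L^\star+\rho B_\Phi(x^\star,y), \tag{16}
$$

$$
B_\Phi(x^\star,y)\le B_\Phi(x^\star,x)-\frac{\alpha\sigma}2\|Qx\|^2. \tag{17}
$$

*Proof.* Apply (2) to (4b) with $c=\rho$ and $u=x_i^\star$, and sum over $i$. By (3) and $L(x^\star,\mu)=L^\star$, the result is (16).

Next apply (2) to (4a) with $c=1$ and $u=x_i^\star$, and sum over $i$. The blocks of $x^\star$ agree and the columns of $P$ sum to one, so

$$
B_\Phi(x^\star,x)-B_\Phi(x^\star,y)\ge\sum_{i,j}P_{ij}B_\phi(y_i,x_j)\overset{(7)}{\ge}\frac{\alpha\sigma}2\sum_{i,j}P_{ij}\|y_i-x_j\|^2 .
$$

Since $x=Px+Qx$, the last sum equals

$$
\|y\|^2-2\langle y,Px\rangle+\|x\|^2=\|y-Px\|^2+2\langle Px,Qx\rangle+\|Qx\|^2 .
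$$

The eigenvalues of $P$ lie in $[0,1]$, so $\langle Px,Qx\rangle\ge0$. This proves (17). ∎

### A. Proof of Lemma 2

By (8), $L(x,\nu)-L^\star\ge\langle\nu-\mu^\star,Qx\rangle$ for every $\nu$. Completing the square in $\nu-\mu^\star$, and then using (17) with $B_\Phi(x^\star,y)\ge0$, gives

$$
W(x,\nu)\ge\rho B_\Phi(x^\star,x)-\frac\tau{2\omega}\|Qx\|^2\ge\Big(\rho-\frac\tau{\omega\alpha\sigma}\Big)B_\Phi(x^\star,x).
$$

Take $\nu=\mu^{t-1}$ and insert the bound (11) on $\tau$. ∎

### B. Proof of Theorem 1

*Dual step.* By (13), $V(t)=W(x,\mu-\tau Qx)$. The quadratic $W(x,\cdot)$ has gradient $Qx+\frac\omega\tau(\mu-\mu^\star)$ at $\mu$ and Hessian $\frac\omega\tau I$. Since $\langle\mu-\mu^\star,Qx\rangle=L(x,\mu)-L(x,\mu^\star)$, its expansion about $\mu$ reads

$$
W(x,\mu)-V(t)=\omega\big(L(x,\mu)-L(x,\mu^\star)\big)+\frac{(2-\omega)\tau}2\|Qx\|^2. \tag{18}
$$

*Primal step.* By (13), $V(t+1)=W(x^{t+1},\mu)$. By (3) and (12), $W(\cdot,\mu)$ is a constant plus one term for each node. Node $i$ moves from $x_i$ to $z_i$ with probability $\omega$ and otherwise stays at $x_i$. Linearity of expectation, followed by (16) and (17), gives

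$$
\begin{aligned}
&\mathbb E_t\Big[V(t+1)+\rho\sum_{i\in\mathcal S_{t+1}}B_\phi(x_i^{t+1},y_i)\Big]-W(x,\mu)\\
&\qquad=\omega\big(W(z,\mu)+\rho B_\Phi(z,y)-W(x,\mu)\big)\\
&\qquad\le\omega\big(L^\star-L(x,\mu)\big)-\frac{\omega\rho\alpha\sigma}2\|Qx\|^2 .
\end{aligned}\tag{19}
$$

Add (18) and (19). The terms $W(x,\mu)$ and $L(x,\mu)$ cancel, and the definition (9) leaves

$$
\mathbb E_t\big[V(t+1)+R(t+1)\big]-V(t)\le\frac{(2-\omega)\tau-\rho(\omega\alpha\sigma-\gamma)}2\,\|Qx\|^2. \tag{20}
$$

The right side is nonpositive by (11), which proves (14). Taking the expectation over $\mathcal S_{1:t}$ gives the second assertion. ∎
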